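# Optimal Sample Complexity for Latent Tree and Low-rank Distributions via Distributional Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, in total variation, of the joint law of $d$ variables which take $n$ values each and interact only through hidden variables with $k$ states. For fixed $k$ and $d$, accuracy $\epsilon$ requires $\Theta(n/\epsilon^2)$ samples when computation is free. We determine the number required in *polynomial time*, with no assumption on conditioning, separation or marginals. For latent tree models with $k\le3$, we attain the optimal $O(n/\epsilon^2)$, even when the tree is unknown. For $k\ge4$, we attain $\widetilde O(n^{d/2}/\epsilon^2)$, and this exponent is optimal under the noisy XOR assumption. Both results follow from one theorem which identifies the exponent for every semialgebraic family of hidden laws. For $d=2$ and arbitrary rank $r$, we give a polynomial-time estimator using $O(nr/\epsilon^2)$ samples, which closes the gap left by Jain and Orlitsky (2020).

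## 1 Introduction

*Low-rank distribution estimation* is the problem of recovering a probability mass function $P$ on $[n]^d$ from far fewer than $n^d$ samples, given that its coordinates (the "views") interact through a few hidden states. It underlies topic models, latent class analysis, hidden Markov models and latent trees. In applications such as text, the alphabet size $n$ is by far the largest parameter.

For $d=2$, Huang et al. (2018) showed that a number of samples linear in $n$ suffices for a class of low-rank matrices. They asked for optimal algorithms for structured matrices and tensors in general. Jain and Orlitsky (2020) handled all matrices of rank $r$ with $O(nr\epsilon^{-2}\log^2(r/\epsilon))$ samples, against a lower bound of $\Omega(nr/\epsilon^2)$.

For $d\ge3$, the statistical cost is still linear in $n$, but the estimators which achieve this without further assumptions use exhaustive search. The best assumption-free polynomial-time bound we know with the correct dependence on $\epsilon$ is $\widetilde O(n^{\lceil d/2\rceil}/\epsilon^2)$, obtained by reshaping $P$ into a matrix. Thus it has remained open *which latent variable models can be learned at the minimax rate in polynomial time, and what the others cost*.

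Our starting point is an idea of Ledent, Soo and Hieu (2025) from semi-supervised matrix completion. They extract subspaces from the empirical sampling distribution and use them as side information for fitting a small core matrix. The errors of the two stages simply add. We apply this scheme to $P$ itself and iterate it: side information found for some views is used to uncover more in the others. This leads to four results.

- We attach an integer $\tau\in\{2,\dots,d\}$ to every family of hidden laws, and give a polynomial-time estimator with error $\widetilde O(\sqrt{n^{\tau/2}/N})$ from $N$ samples. When $\tau=2$, there is no logarithmic factor and the estimator tolerates misspecification.
- For semialgebraic families, we show that the exponent $\tau/2$ is optimal under the noisy XOR assumption.
- We prove that latent trees have $\tau=2$ when $k\le3$ and $\tau=d$ when $k\ge4$. For both latent trees and mixtures of product distributions, the minimax rate is therefore efficiently attainable exactly when $k\le3$ or $d=2$, under the same assumption.
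- For $d=2$, we attain the minimax rate up to an absolute constant for every rank.

## 2 Related Works

**Low-rank probability matrices.** Besides the works above, Chhor, Klopp and Tsybakov (2024) obtain the minimax rate for $d=2$ up to logarithmic factors. Grothendieck's inequality was applied to sparse random matrices by Guédon and Vershynin (2016), and its factorization form appears in the analysis of Jain and Orlitsky (2020). Our estimator for $d=2$ searches for the factorization weights of the unobserved noise. For general $d$, Vandermeulen and Ledent (2021) obtain dimension-free exponents with estimators which are not computationally efficient.

**Learning latent variable models.** Spectral methods (Mossel and Roch 2005; Anandkumar et al. 2014) need well-conditioned parameters. Cryan, Goldberg and Goldberg (2001) avoid this for two-state trees, as do Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) for mixtures of products. Those three works treat many views over a small alphabet, whereas we treat few views over a large one. The subspace step of Ledent, Soo and Hieu (2025) assumes conditioning, incoherence and nearly uniform marginals, none of which is available here.

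**Computational barriers.** Embedding parities in latent models is a classical source of hardness (Mossel and Roch 2005). Sharan et al. (2018) and Han, Jiang and Wu (2024) use related embeddings over large alphabets. The exponent $d/2$, and the pairing of samples along one coordinate which attains it, come from random CSP refutation and tensor completion (Allen, O'Donnell and Witmer 2015; Barak and Moitra 2016). Those results assume uniformly sampled indices. Our $\tau$ is analogous to the *leap* of multi-index models (Abbe, Boix-Adserà and Misiakiewicz 2023; Damian, Lee and Bruna 2025). We also borrow column pivoting (Businger and Golub 1965) and the determinant argument behind barycentric spanners (Awerbuch and Kleinberg 2008).

## 3 Main Results

### 3.1 Learning Setting and Assumptions

Fix $k\ge1$, $d\ge2$ and a nonempty family $\mathcal F$ of distributions on $[k]^d$. A sample is generated in two stages:

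- A *hidden vector* $Z=(Z_1,\dots,Z_d)$ is drawn from some $\mu\in\mathcal F$.
- Given $Z$, the *views* $X_i\sim O_{i,Z_i}$ are drawn independently, where the $O_{i,z}$ are arbitrary distributions on $[n]$.

We write $\mathcal P(\mathcal F,n)$ for the resulting laws of $X$, and $\widehat P$ for the empirical distribution of $N\ge3$ i.i.d. samples. Two families are of particular interest. In the **multi-view model**, $Z_1=\dots=Z_d$, so $P$ is a mixture of $k$ product distributions. In the **latent tree model**, the $Z_i$ are the states at $d$ vertices, not necessarily distinct, of a $k$-state Markov process on an unknown tree with arbitrary transition matrices.

For a tensor $\Delta$ and vectors $f_i$, let
$$\Delta(f_1,\dots,f_d)=\sum_x\Delta(x)\prod_if_i(x_i),\qquad \|\Delta\|_\vee=\max_{\|f_i\|_\infty\le1}|\Delta(f_1,\dots,f_d)|.$$
For matrices, $\|\cdot\|_\vee$ is the $\infty\to1$ norm. The loss is the entrywise norm $\|\cdot\|_1$. Unless stated otherwise, the constants $c,C>0$ and the exponents in running times depend only on $\mathcal F$. We ignore rounding errors in linear algebra routines.

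**Definition 1 (Order of a Family).** A *configuration* consists of a law $\mu\in\mathcal F$, vectors $h_1,\dots,h_d\in[-1,1]^k$, and sets $\mathcal G_i\subset[-1,1]^k$ with $\mathbf 1\in\mathcal G_i$ and $|\mathcal G_i|\le k+1$. For $1\le j\le d$, let
$$A_j=\max_{|S|=j}\ \max_{g_i\in\mathcal G_i}\Big|\mathbb E_\mu\prod_{i\in S}h_i(Z_i)\prod_{i\notin S}g_i(Z_i)\Big|.$$
The *order* $\tau(\mathcal F)$ is the least integer $\tau\ge2$ for which there is a constant $C$ such that every configuration satisfies
$$\max_{1\le j\le d}A_j\le C\max_{1\le j\le\tau}A_j.\tag{1}$$

One should think of the $g_i$ as features already found and the $h_i$ as features still missing. Inequality (1) says that whenever the missing features matter, they show up in a correlation involving at most $\tau$ of them. Clearly $\tau\le d$, and $\tau$ does not depend on $n$.

The next two assumptions are used only for the lower bound.

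**Assumption 1 (Semialgebraic Family).** $\mathcal F$ is a semialgebraic subset of $\mathbb R^{k^d}$.

Both of our examples satisfy it. For trees, deleting leaves and suppressing degree-two vertices which carry no view leaves finitely many shapes, each with a polynomial parametrization.

**Assumption 2 (Hardness of Noisy XOR).** Fix $j\ge3$ and $\xi>0$. Draw secrets $\sigma^1,\dots,\sigma^j\in\{\pm1\}^m$ uniformly. An equation is a uniform $a\in[m]^j$ together with a random sign $y$ of conditional mean $\lambda\prod_i\sigma^i_{a_i}$. Suppose that $N\le m^{O(1)}$, $0<\lambda\le1/2$ and $N\lambda^2\le m^{j/2-\xi}$. Then no polynomial-size circuits distinguish $N$ independent equations from $N$ equations with $\lambda=0$ with success probability tending to one.

For constant $\lambda$, this is the sparse learning parity with noise assumption (cf. Alekhnovich 2003). For $N\gg m^j$, it is a discrete form of the tensor PCA conjecture. See Kothari et al. (2017) and Kunisky, Wein and Bandeira (2019) for supporting lower bounds.

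### 3.2 Estimator

Each view has a *dictionary* $\mathcal U_i\subset\{\pm1\}^n$. A *test* for view $i$ is a tuple $\psi=(f_j)_{j\ne i}$ of vectors in $[-1,1]^n$. It is *admissible* if $f_j\in\mathcal U_j$ for all but at most $\tau-1$ indices. It defines the vector
$$P_i[\psi](x)=\mathbb E\Big[\mathbb 1\{X_i=x\}\prod_{j\ne i}f_j(X_j)\Big],$$
which lies in $W_i=\operatorname{span}\{O_{i,z}:z\in[k]\}$. A subspace $V\subset\mathbb R^n$ is *$\eta$-accurate* for view $i$ if $\dim V\le k+1$ and every admissible $P_i[\psi]$ is within $\ell_1$ distance $\eta$ of $V$.

- **Step 1:** we compute accurate subspaces, add sign vectors describing them to the dictionaries, and repeat.
- **Step 2:** we use the final subspaces as side information, so that only a core tensor with at most $(k+1)^d$ entries remains to be estimated.

> **Algorithm 1 (Iterated Side Information)**
>
> **Require:** $N$ samples, and the integers $k$ and $\tau$.
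>
> 1. Set $\mathcal U_i=\{\mathbf 1\}$ for all $i$, and $T=\lceil d\log_2(k!N^k)\rceil+2$.
> 2. Repeat $T$ times:
>    - For each $i$, compute a subspace $V_i$ by Proposition 2 if $\tau=2$, and by Proposition 3 otherwise.
>    - For each $i$, compute the projection $\Pi_i$ onto $V_i$ from Lemma 1, and add its sign vectors to $\mathcal U_i$.
> 3. Form $(\Pi_1\otimes\dots\otimes\Pi_d)\widehat P$ with the last projections.
> 4. **Return** its normalized positive part $\widetilde P$ (or any distribution, if that part is zero).

### 3.3 Main Results

**Theorem 1.** *Let $\tau=\tau(\mathcal F)$. Algorithm 1 runs in time polynomial in $n$ and $N$, and for every $P\in\mathcal P(\mathcal F,n)$,*
$$\mathbb E\|\widetilde P-P\|_1\le C\log N\sqrt{\frac{n^{\tau/2}}N}.$$
*If $\tau=2$, then for samples from an arbitrary distribution $P_0$ on $[n]^d$,*
$$\mathbb E\|\widetilde P-P_0\|_1\le C\sqrt{\frac nN}+C\inf_{P\in\mathcal P(\mathcal F,n)}\|P-P_0\|_1.$$

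**Theorem 2.** *Under Assumptions 1 and 2, let $\gamma<\tau(\mathcal F)/2$. No polynomial-time estimator has expected $\ell_1$ error at most $C(\log N)^C\sqrt{n^\gamma/N}$ for all $n$, $N$ and $P\in\mathcal P(\mathcal F,n)$, for any constant $C$.*

To apply these theorems we need the order of our two families.

**Proposition 1.** *The latent tree model has $\tau=2$ if $k\le3$, and $\tau=d$ if $k\ge4$. The multi-view model satisfies*
$$\min(d,\lfloor\sqrt k\rfloor)\le\tau\le\max(2,\min(d,k-1)),$$
*and has $\tau\ge3$ whenever $k\ge4$ and $d\ge3$.*

**Corollary 1.** *The polynomial-time sample complexities are as follows.*

| Model | Range | Samples |
|---|---|---|
| Latent tree or multi-view | $k\le3$ or $d=2$ | $\Theta(n/\epsilon^2)$ |
| Latent tree | $k\ge4,\ d\ge3$ | $\widetilde O(n^{d/2}/\epsilon^2)$ |
| Multi-view | $\min(d,k-1)=3$ | $\widetilde O(n^{3/2}/\epsilon^2)$ |
| Multi-view | $k\ge d^2,\ d\ge3$ | $\widetilde O(n^{d/2}/\epsilon^2)$ |

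*Under Assumption 2 with constant $\lambda$, a smaller power of $n$ in the last three rows does not even allow vanishing error. Under the same assumption, neither model admits a minimax-optimal polynomial-time estimator when $k\ge4$ and $d\ge3$.*

For $N\ge n$, the minimax rate is $\sqrt{n/N}$ in every row (Appendix E), so the larger exponents are purely computational. For latent trees, one additional hidden state moves the cost from $n$ to $n^{d/2}$.

The constants above grow quickly with $k$ and $d$. With two views, we can also make the dependence on the rank optimal.

**Theorem 3.** *There is an algorithm which, given $r\le n$ and $N$ samples from any distribution $P$ on $[n]^2$, returns a matrix $Q$ of rank less than $2r$ with*
$$\mathbb E\|Q-P\|_1\le C\sqrt{\frac{nr}N}+C\sqrt r\inf_{\operatorname{rank}L\le r}\|P-L\|_1.$$
*The running time is polynomial in $n$ and $N$. Both its exponent and $C$ are absolute constants.*

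When $P$ has rank $r$, this matches the lower bound of Jain and Orlitsky (2020, Theorem 1).

## 4 Conclusion

Side information extracted from the distribution itself suffices to learn every semialgebraic latent model of fixed size with the best exponent available in polynomial time. The upper bounds are unconditional, while the lower bounds for $\tau\ge3$ rely on Assumption 2. For latent trees the exponent is explicit. For multi-view models with $d\ge4$ and $5\le k<d^2$, it is characterized by Definition 1, but we only bound it and give no closed form. Another natural question is whether the dependence on $d$ can be made polynomial while keeping the optimal rate when $k\le3$.

---

# Supplementary Material

## A Table of Notations

| Notation | Meaning |
|---|---|
| $n,\ d,\ k$ | Alphabet size, number of views, number of hidden states |
| $N,\ M$ | Total sample size, batch size |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
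| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_\vee$ | Entrywise $\ell_1$ norm, maximum over bounded product functions |
| $W_i,\ V_i$ | True and estimated subspaces for view $i$ |
| $\mathcal U_i,\ \Pi_i$ | Dictionary and projection for view $i$ |
| $\phi_i(f)$ | The vector $(\langle O_{i,z},f\rangle)_{z\in[k]}$ |
| $\Lambda$ | $\ln N$ |

Facts 1–4 are stated in Appendix F.

## B Bounding the Error from Subspace Estimation

### B.1 Two Linear Algebra Lemmas

**Lemma 1.** *Given $V\subset\mathbb R^n$ of dimension $m\le2k+1$, one can compute a projection $\Pi$ onto $V$, sign vectors $u_1,\dots,u_m$ and a probability vector $\nu\ge c/n$ with the following properties.*

1. *For $f\in[-1,1]^n$, the vector $\Pi^\top f$ is a combination of the $u_s$ with coefficients bounded by $C$.*
2. *For up to $d$ such subspaces $V_i$ and every tensor $\Delta$,*
$$\big|[(\textstyle\bigotimes_i\Pi_i)\Delta](x)\big|\le C\|\Delta\|_\vee\prod_i\nu_i(x_i).$$

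*In particular, $\|\Pi q\|_1\le C\|q\|_1$ for all $q$, and $\|\Delta\|_1\le C\|\Delta\|_\vee$ for all $\Delta\in\bigotimes_iV_i$.*

*Proof.* Successively choose $y_s\in V$ orthogonal to $u_1,\dots,u_{s-1}$ with $\|y_s\|_1=1$. Let $u_s=\operatorname{sign}(y_s)$, with $\operatorname{sign}(0)=1$. Collect these vectors as the columns of $Y$ and $U$. The matrix $U^\top Y$ is triangular with unit diagonal and entries in $[-1,1]$, so its inverse has entries bounded by $2^m$. Set
$$\Pi=Y(U^\top Y)^{-1}U^\top,\qquad \nu=\frac1{m+1}\Big(\frac{\mathbf 1}n+\sum_s|y_s|\Big).$$
The first claim follows from $\|Y^\top f\|_\infty\le1$. The second holds because the entries of $(\bigotimes_iU_i^\top)\Delta$ are bounded by $\|\Delta\|_\vee$. ∎

**Lemma 2.** *Let $H$ be an upper triangular matrix of size $k+1$. Suppose that $|H_{ss}|\ge c\rho_s>0$ and $|H_{ss'}|\le C\rho_s$ for all $s,s'$. If $H$ is entrywise within $\eta$ of a matrix of rank at most $k$, then $\min_s\rho_s\le C'\eta$.*

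*Proof.* By Cramer's rule, $\operatorname{diag}(\rho)^{-1}H$ has a bounded inverse. Hence the least singular value of $H$ is at least $c'\min_s\rho_s$. It is also at most $(k+1)\eta$. ∎

### B.2 Subspace Estimation at Order Two

**Proposition 2.** *Let $\tau=2$. From $\widehat P$ and the dictionaries, one can compute in polynomial time a subspace for view $i$ which is $C\|\widehat P-P\|_\vee$-accurate for every $P\in\mathcal P(\mathcal F,n)$.*

*Proof.* Let $\eta=\|\widehat P-P\|_\vee$, so that $\|\widehat P_i[\psi]-P_i[\psi]\|_1\le\eta$ for all tests. Set $R_1=I$. For $s=1,\dots,k+1$, define
$$\rho_s=\max_{\psi\text{ admissible}}\|R_s\widehat P_i[\psi]\|_1.$$
Once the free view and the dictionary elements are fixed, this maximum is the norm $\|\cdot\|_\vee$ of an explicit $n\times n$ matrix. Enumerating these choices and using Fact 2, we find an admissible $\psi_s$ with $\|R_s\widehat P_i[\psi_s]\|_1\ge c\rho_s$. If this vector vanishes, we stop. Otherwise, let $y_s$ be its $\ell_1$ normalization, and set
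$$u_s=\operatorname{sign}(y_s),\qquad R_{s+1}=(I-y_su_s^\top)R_s.$$
We return $V=\operatorname{span}\{y_s\}$.

Each $I-R_s$ has range in $V$, so $V$ is $(\eta+\min_s\rho_s)$-accurate. If we stopped early, the minimum is zero.

Otherwise, let $H_{ss'}=u_s^\top R_s\widehat P_i[\psi_{s'}]$. Since $R_{s'+1}\widehat P_i[\psi_{s'}]=0$, this matrix is upper triangular. Moreover, $H_{ss}\ge c\rho_s$ and $|H_{ss'}|\le\rho_s$. Replacing $\widehat P$ by $P$ changes each entry by at most $2^k\eta$. The resulting matrix has rank at most $k$, because $P_i[\psi]\in W_i$. Lemma 2 concludes the proof. ∎

### B.3 Subspace Estimation at Arbitrary Order

In this subsection, "with high probability" means with failure probability at most $N^{-p}$, where the constant $p$ can be made as large as needed by increasing $C$. All matrix dimensions and union bounds below have size polynomial in $N$.

**Proposition 3.** *Let $M\le N$ and suppose that $\eta:=\sqrt{n^{\tau/2}\Lambda/M}\le1$. From $3k+4$ fresh batches of $M$ samples, one can compute in polynomial time a subspace which is $C\eta$-accurate for view $i$ with high probability.*

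*Proof.* **Normalization.** Let $p_i$ be the law of $X_i$ and $\widehat p_i$ its empirical version on the first batch. Set $w=\widehat p_i+\mathbf 1/n$, so that $\sum_xw(x)=2$. Since $M\ge n\Lambda$, a Chernoff bound applied to the symbols with $p_i(x)>C/n$ gives $p_i\le Cw$ with high probability.

A *pattern* is a choice of $\tau-1$ free views other than $i$, and of a dictionary element for each remaining view. Fix one, and let $\zeta\in\{\pm1\}$ be the product of those elements evaluated at the sample. Split the free views into two groups as evenly as possible, with joint values $a\in\mathcal A$ and $b\in\mathcal B$. Then
$$|\mathcal A||\mathcal B|=n^{\tau-1},\qquad|\mathcal B|\le|\mathcal A|\le n|\mathcal B|,\qquad|\mathcal A|\le n^{\tau/2}.$$
Let $\{a,x,b\}$ be the event that the groups take the values $a,b$ and $X_i=x$. Define
$$\Delta_{ab}(x)=\frac{\mathbb E[\zeta\,\mathbb 1\{a,x,b\}]}{\sqrt{w(x)}},\qquad v_\psi=\sum_{a,b}\psi(a,b)\Delta_{ab}\quad\text{for }|\psi|\le1.$$
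All these vectors lie in $\widetilde W=\operatorname{diag}(w)^{-1/2}W_i$.

Apply Lemma 1 to the true spaces $W_j$, and let $\alpha(a)$ and $\beta(b)$ be the products of the resulting $\nu_j$ over the two groups. These weights appear only in the analysis. As $O_{j,z}\le C\nu_j$, conditional independence gives
$$\mathbb P\{a,x,b\}\le C\alpha(a)w(x)\beta(b),\qquad\alpha(a)w(x)\beta(b)\ge cn^{-\tau}.\tag{2}$$

**The residual.** Let $V$ be a subspace of dimension at most $k$ built from earlier batches. Let $R$ be the orthogonal projection onto $V^\perp$, and set
$$\rho^2=\sum_{a,b}\frac{\|R\Delta_{ab}\|^2}{\alpha(a)\beta(b)}.$$
By Cauchy–Schwarz,
$$\|Rv_\psi\|\le\sum_{a,b}\|R\Delta_{ab}\|\le\rho.\tag{3}$$

Conversely, let $e$ range over an orthonormal basis of $R\widetilde W$. The tensor $(a,b)\mapsto\langle e,\Delta_{ab}\rangle$ lies in the tensor product of the $W_j$ over the free views. Lemma 1 bounds it pointwise by $C\alpha\beta$ times its norm $\|\cdot\|_\vee$. Squaring and summing over $a$, $b$ and the at most $k$ vectors $e$ shows that
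$$\|Rv_\psi\|\ge c\rho\quad\text{for some }\psi(a,b)=u(a)u'(b)\text{ with sign vectors }u,u'.\tag{4}$$

**Finding a large residual vector.** Define the matrix
$$K[(a,b'),(b,a')]=\langle R\Delta_{ab},R\Delta_{a'b'}\rangle.$$
Testing its rows with $u(a)u'(b')$ and its columns with $u'(b)u(a')$ gives $\|K\|_\vee\ge c\rho^2$, by (4). Form $\widehat K$ by estimating the two factors on two fresh batches. Lemma 3 below shows that
$$\|\widehat K-K\|_\vee\le C(\eta\rho+\eta^2).$$

Apply Fact 2 to $\widehat K$ to obtain sign vectors $g,h$. If $\rho\ge C_1\eta$ for a large enough constant $C_1$, then $g^\top Kh\ge c\rho^2$. Define the *candidates* $\psi_{a'b'}(a,b)=g(a,b')h(b,a')$. By (3),
$$g^\top Kh=\sum_{a',b'}\langle Rv_{\psi_{a'b'}},R\Delta_{a'b'}\rangle\le\rho\max_{a',b'}\|Rv_{\psi_{a'b'}}\|.$$
So in this case some candidate has $\|Rv_\psi\|\ge c\rho$.

Estimate $v_\psi$ for all candidates on a third fresh batch. The summands have norm at most $\sqrt n/M$ and total second moment at most $Cn/M$. Fact 1 therefore gives $\|\widehat v_\psi-v_\psi\|\le C\eta$ for all candidates with high probability.

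**Pivoting.** Start from $V=\{0\}$. At each step $s=1,\dots,k+1$, generate the candidates for all patterns using the same three batches. Add to $V$ the estimate $\widehat v_s$ which maximizes $\|R_s\widehat v_\psi\|$. Let $\rho_s$ be the largest value of $\rho$ over the patterns before step $s$. This sequence is nonincreasing.

Suppose that $\rho_{k+1}\ge C_1\eta$. Increasing $C_1$ if necessary, we have $\|R_s\widehat v_s\|\ge c\rho_s$ for every $s$. Set
$$q_s=\frac{R_s\widehat v_s}{\|R_s\widehat v_s\|},\qquad H_{ss'}=\langle q_s,\widehat v_{s'}\rangle.$$
This matrix is upper triangular with $H_{ss}\ge c\rho_s$, and $|H_{ss'}|\le\rho_s+C\eta\le C\rho_s$ by (3). Each $\widehat v_{s'}$ is within $C\eta$ of $\widetilde W$, so $H$ is within $C\eta$ of a matrix of rank at most $k$, and Lemma 2 applies.

In either case, $\rho_{k+1}\le C\eta$. Every admissible test has $P_i[\psi]=\operatorname{diag}(w)^{1/2}v_\psi$ for some pattern. Finally, $\|\operatorname{diag}(w)^{1/2}q\|_1\le\sqrt2\|q\|$ for all $q$. By (3), the subspace $\operatorname{diag}(w)^{1/2}V$ is $C\eta$-accurate. ∎

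**Lemma 3.** *In the setting above, $\|\widehat K-K\|_\vee\le C(\eta\rho+\eta^2)$ with high probability.*

*Proof.* Let $D(a,x,b)=\Delta_{ab}(x)/\sqrt{\alpha(a)\beta(b)}$, and let $D+E$ and $D+F$ be its empirical versions on the two batches. For $e\in\mathbb R^n$, write $E_e=\sum_xe(x)E(\cdot,x,\cdot)$, and write $E_x$ for a single slice. We use the same notation for $D$ and $F$.

Divide each entry of $\widehat K-K$ by $\sqrt{\alpha(a)\beta(b')\beta(b)\alpha(a')}$. By Cauchy–Schwarz, the spectral norm of the result bounds $\|\widehat K-K\|_\vee$. The result equals
$$\sum_e\big(D_e\otimes F_e^\top+E_e\otimes D_e^\top\big)-\sum_qE_q\otimes F_q^\top+\sum_{x\in[n]}E_x\otimes F_x^\top,\tag{5}$$
where $e$ and $q$ range over orthonormal bases of $R\widetilde W$ and $V$.

Each of $E,F$ is a centered sum of $M$ independent tensors with one nonzero entry. By (2), that entry has magnitude at most $Cn^{\tau/2}/M=C\eta^2/\Lambda$. Also by (2), each entry of each summand has second moment at most $C/M^2$.

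For a fixed unit vector $e$, apply Fact 1 with $\sigma^2=C|\mathcal A|/M\le C\eta^2/\Lambda$. This yields
$$\|E_e\|,\ \|F_e\|\le C\eta.\tag{6}$$
Since $\|D_e\|\le\rho$ for unit $e\in R\widetilde W$, the first two sums in (5) have norm at most $C(\eta\rho+\eta^2)$.

For the last sum, Fact 1 applied to two unfoldings of $F$ gives
$$\Big\|\sum_xF_x^\top F_x\Big\|\le C\Big(\frac{n|\mathcal A|\Lambda}M+\eta^4\Big),\qquad\Big\|\sum_xF_xF_x^\top\Big\|\le C\Big(\frac{n|\mathcal B|\Lambda}M+\eta^4\Big).$$
Condition on $F$. Then $\sum_xE_x\otimes F_x^\top$ is a centered sum of $M$ independent matrices. By (6) applied to the coordinate vectors, each has norm at most $C\eta^3/\Lambda$. The two second-moment parameters are at most
$$\frac{C|\mathcal B|}M\Big\|\sum_xF_x^\top F_x\Big\|\qquad\text{and}\qquad\frac{C|\mathcal A|}M\Big\|\sum_xF_xF_x^\top\Big\|.$$
Both are at most $C\eta^4/\Lambda$, because $n|\mathcal A||\mathcal B|\Lambda/M^2=\eta^4/\Lambda$ and $|\mathcal A|/M\le1/\Lambda$. A last use of Fact 1 bounds the sum by $C(\eta^2+\eta^3)\le C\eta^2$. ∎

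## C Bounding the Error from Projecting on the Side Information

Accurate subspaces only control admissible tests. We now show that, after $T$ rounds, they control the whole distribution.

**Proposition 4.** *Let $P\in\mathcal P(\mathcal F,n)$ and $\eta\ge1/N$. If every subspace computed by Algorithm 1 is $\eta$-accurate, then the last projections satisfy*
$$\|P-(\Pi_1\otimes\dots\otimes\Pi_d)P\|_1\le C\eta.$$

*Proof.* By conditional independence,
$$P(f_1,\dots,f_d)=\mathbb E_\mu\prod_i\phi_i(f_i)(Z_i).\tag{7}$$

**A stable round.** For each view, consider the largest absolute determinant of $k$ vectors chosen from $\phi_i(\mathcal U_i)$ and from the standard basis vectors divided by $N$. This quantity never decreases, and it stays in $[N^{-k},k!]$. Hence there is a round $t<T$ in which it at most doubles for every view. Write $\Pi_i'$ for the projections of that round.

Take a maximizing $k$-tuple at the start of round $t$. Let $\mathcal G_i$ consist of $\mathbf 1$ and those members of the tuple which come from $\phi_i(\mathcal U_i)$. By Cramer's rule, for every sign vector $u$ added in round $t$, the vector $\phi_i(u)$ is a combination of the tuple with coefficients bounded by 2. Together with Lemma 1, this gives the following property.

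$(\ast)$ For $f\in[-1,1]^n$, the vector $\phi_i(\Pi_i'^\top f)$ is within $C/N$ of a combination of $\mathcal G_i$ with coefficients bounded by $C$.

**All residual correlations are small.** Fix $f_1,\dots,f_d\in[-1,1]^n$ and let $r_i=f_i-\Pi_i'^\top f_i$, so that $\|r_i\|_\infty\le C_0$ for a constant $C_0$. For any test $\psi$ admissible in round $t$, accuracy gives
$$|\langle r_i,P_i[\psi]\rangle|\le\|(I-\Pi_i')P_i[\psi]\|_1\le C\eta.$$
Consider the configuration formed by $\mu$, the sets $\mathcal G_i$ and $h_i=\phi_i(r_i)/C_0$. By (7) and the last display, $A_j\le C\eta$ for $1\le j\le\tau$. By (1), the same holds for all $j\le d$.

Expand $P(f_1,\dots,f_d)$ multilinearly using $f_i=\Pi_i'^\top f_i+r_i$. By $(\ast)$, every term containing at least one $r_i$ is bounded by $C\eta$. Maximizing over $f_i$, we obtain
$$\big\|P_i[(f_j)_{j\ne i}]-P_i[(\Pi_j'^\top f_j)_{j\ne i}]\big\|_1\le C\eta.\tag{8}$$

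**The last round.** The second vector in (8) is a bounded combination of boundedly many vectors $P_i[\psi]$, where each $\psi$ consists of sign vectors added in round $t$. These tests are admissible in round $T$. Therefore
$$\|(I-\Pi_i)P_i[\psi]\|_1\le C\eta\quad\text{for every test }\psi,\text{ admissible or not}.$$
Applying the projections one view at a time gives $\|P-(\bigotimes_i\Pi_i)P\|_\vee\le C\eta$. This difference lies in $\bigotimes_i(W_i+V_i)$, so Lemma 1 converts the bound to $\|\cdot\|_1$. ∎

## D Reduction from Noisy XOR

**Proposition 5.** *Let $j\ge3$ and $0\le\gamma<j/2$. Suppose that for each large even $n$ there is a configuration with $\epsilon:=A_j\ge n^{-O(1)}$ and $A_1,\dots,A_{j-1}\le n^{-j}\epsilon$. Under Assumption 2 with $\lambda=\epsilon/2$, no polynomial-time estimator has expected error $o(\epsilon)$ over $\mathcal P(\mathcal F,n)$ from $N=\lceil n^\gamma/\epsilon^2\rceil$ samples.*

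*Proof.* Choose $S$ and $(g_i)_{i\notin S}$ attaining $A_j$, and write $g_i=h_i$ for $i\in S$. Identify $[n]$ with $[m]\times\{\pm1\}$, where $m=n/2$. Given secrets $(\sigma^i)_{i\in S}$, let $\chi_i(a,b)=b\sigma^i_a$ for $i\in S$, and $\chi_i(a,b)=b$ otherwise. With $\theta=1/(4d)$, define
$$O_{i,z}(x)=\frac{1+\theta g_i(z)\chi_i(x)}n.$$
The resulting $P\in\mathcal P(\mathcal F,n)$ satisfies $n^dP\ge(1-\theta)^d\ge3/4$.

Expand $n^dP$ in the $\chi_i$, and group the terms according to whether they involve none, all or only some of the views in $S$:
$$n^dP=p_0+p_1\prod_{i\in S}\chi_i+p_2.$$
The functions $p_0,p_1$ depend only on the views outside $S$, and not on the secrets. Since $\mathbf 1\in\mathcal G_i$,
$$p_0\ge\frac34,\qquad|p_1|\le\theta^j(1+\theta)^d\epsilon\le\frac\epsilon4,\qquad|p_2|\le2n^{-j}\epsilon.$$
The distribution $P_0=n^{-d}p_0$ is also in the model, with uniform emissions on $S$. Testing against $\prod_{i\le d}\chi_i$ shows that $\|P-P_0\|_1\ge\theta^d\epsilon$.

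Given an equation $(a,y)$ with $\lambda=\epsilon/2$, produce one sample as follows.

1. Draw the views outside $S$ with density $p_0$ relative to the uniform law.
2. Multiply $y$ by a fresh random sign of mean $p_1/(\lambda p_0)\in[-1,1]$.
3. Draw $(b_i)_{i\in S}$ uniformly subject to their product being this new sign, and set $X_i=(a_i,b_i)$.

Unbiased equations give samples from $P_0$. Planted equations give samples from $P'=P-n^{-d}p_2$. We have
$$N\,\mathrm{KL}(P'\|P)\le N\chi^2(P'\|P)\le6Nn^{-2j}\epsilon^2\to0,$$
so $N$ samples from $P'$ are within $o(1)$ in total variation of $N$ samples from $P$.

Run the estimator and check whether its output is within $\theta^d\epsilon/2$ of $P_0$. If its expected error is $o(\epsilon)$, Markov's inequality shows that this test is correct with probability $1-o(1)$. The test uses a constant number of real coefficients, which can be hard-wired to $O(\log n)$ bits. Since $N\lambda^2\le n^\gamma$, this contradicts Assumption 2. ∎

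## E Proof of the Main Results

The maximum defining $\|\cdot\|_\vee$ is attained at one of $2^{dn}$ tuples of sign vectors. Hoeffding's lemma therefore gives, for samples from any $P_0$,
$$\mathbb E\|\widehat P-P_0\|_\vee\le\sqrt{2dn/N}.\tag{9}$$
By Lemma 1, a member of the model which is closest to $\widehat P$ in $\|\cdot\|_\vee$, up to $1/N$, has expected $\ell_1$ error $O(\sqrt{n/N})$. Since the law of $X_1$ is arbitrary, no estimator does better for $N\ge n\ge2$ (Kamath et al. 2015). This is the minimax rate quoted in Section 3.

### E.1 Proof of Theorem 1

The dictionaries have size $O(\log N)$, so the running time is polynomial. By Lemma 1,
$$\|(\textstyle\bigotimes_i\Pi_i)\widehat P-P\|_1\le\|(\bigotimes_i\Pi_i)P-P\|_1+C\|\widehat P-P\|_\vee.\tag{10}$$
Taking the normalized positive part at most doubles the distance to any distribution.

If $\tau=2$, Propositions 2 and 4 bound (10) by $C(\|\widehat P-P\|_\vee+1/N)$ for every $P$ in the model. Now use $\|\widehat P-P\|_\vee\le\|\widehat P-P_0\|_\vee+\|P-P_0\|_1$ and (9).

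If $\tau\ge3$, split the sample into $dT(3k+4)$ batches of equal size $M$. If the batches are empty or $\eta>1$ in Proposition 3, the claimed bound is trivial and any output will do. Otherwise $\eta\le C\log N\sqrt{n^{\tau/2}/N}$, and all subspaces are $C\eta$-accurate with probability at least $1-1/N$. Since the loss is at most 2, Proposition 4, (9) and (10) finish the proof. ∎

### E.2 Proof of Theorem 2

For $\tau=2$, the claim follows from the minimax lower bound. Let $\tau\ge3$. Inequality (1) holds for $\tau$ and fails for $\tau-1$. Hence
$$e(\delta)=\sup\{A_\tau:\ A_1,\dots,A_{\tau-1}\le\delta A_\tau\}$$
is positive for every $\delta>0$, where the supremum is over configurations. By Assumption 1 and Fact 4, $e$ is semialgebraic and $e(n^{-\tau})\ge n^{-O(1)}$.

Apply Proposition 5 with $j=\tau$ and an exponent $\gamma'$ strictly between $\max(\gamma,0)$ and $\tau/2$. At $N=\lceil n^{\gamma'}/\epsilon^2\rceil\le n^{O(1)}$, the bound in the theorem would be $o(\epsilon)$, which is impossible. ∎

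### E.3 Proof of Proposition 1 and Corollary 1

The upper bounds rest on one inequality. Let $m\ge2$, let $\pi$ be a distribution on at most $m$ points, and let $F_1,\dots,F_m,G$ take values in $[-1,1]$. Then
$$|\mathbb E_\pi\,GF_1\cdots F_m|\le m\max\Big(\max_s|\mathbb E_\pi F_s|,\ \max_{s\ne s'}|\mathbb E_\pi F_sF_{s'}|\Big).\tag{11}$$
To prove it, we may assume that no $F_s$ vanishes in $L^2(\pi)$. The $m+1$ vectors $\mathbf 1,F_1,\dots,F_m$ are linearly dependent, so their normalized Gram matrix is singular. By Gershgorin's theorem, two of them have a cosine of absolute value at least $1/m$. By Cauchy–Schwarz, the left side of (11) is at most the product of the norms of these two vectors. This gives (11).

**Trees with $k\le3$.** Consider a product in the definition of $A_j$ with $j\ge3$. Pick three views in $S$, and let $v$ be the median of their vertices. The views can be partitioned into three groups, each containing one chosen view, which are independent given the state at $v$.

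Let $F_s$ be the conditional expectation, given that state, of the factors in group $s$. The expectation of the whole product is $\mathbb E F_1F_2F_3$. Each of $\mathbb EF_s$ and $\mathbb EF_sF_{s'}$ is a correlation as in Definition 1, with between 1 and $j-1$ factors $h_i$. So (11) gives $A_j\le3\max_{1\le j'<j}A_{j'}$, and $\tau=2$ by induction. This includes the multi-view model with $k\le3$.

**Trees with $k\ge4$.** Following Mossel and Roch (2005), draw signs $s_1,\dots,s_d$ uniformly subject to $\prod_is_i=1$. Then $Z_i=(s_i,\ s_1\cdots s_i)$ is a four-state Markov chain. With $h_i(Z_i)=s_i$ and $\mathcal G_i=\{\mathbf 1\}$, we get $A_j=0$ for $j<d$ and $A_d=1$. Hence $\tau=d$.

**Multi-view models.** For $j\ge k\ge3$, inequality (11) gives $A_j\le k\max(A_1,A_2)$. This proves the upper bound.

For $k\ge4$ and $d\ge3$, let the hidden state be a uniform triple of signs with product 1, and let $h_1,h_2,h_3$ be its coordinates. Set the other $h_i$ to zero and all $\mathcal G_i=\{\mathbf 1\}$. Then $A_1=A_2=0$ and $A_3=1$.

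Finally, let $2\le j\le d$ with $j^2\le k$. Mixtures with $O(j^2)$ components whose first $j-1$ multilinear moments vanish are due to Chen and Moitra (2019); we include a short argument. For $t,u\in\mathbb R$, consider the vector in $\mathbb R^j$ with one uniformly chosen coordinate equal to $u$ and the others equal to $t$. Its multilinear moments of degree $s$ all equal
$$\omega_s(t,u)=\frac{j-s}jt^s+\frac sjut^{s-1}.$$
Suppose that $\sum_{s=1}^j\kappa_s\omega_s(t,u)\ge0$ for all $t,u$. Then the coefficient of $u$ vanishes identically, which forces $\kappa=0$. So the vectors $\omega(t,u)$ generate $\mathbb R^j$ as a convex cone.

By Carathéodory's theorem, $(0,\dots,0,1)$ is a nonnegative combination of $j$ of them. Normalize the weights and scale the coordinates into $[-1,1]$. Using these coordinates as $h_1,\dots,h_j$ gives a configuration on at most $j^2$ states with $A_1=\dots=A_{j-1}=0<A_j$. This completes the proof of Proposition 1.

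The upper bounds in Corollary 1 now follow from Theorem 1, and the lower bound in its first row is the minimax bound. The three configurations above do not depend on $n$, and their lower-order correlations vanish exactly. Proposition 5 therefore applies to them with constant $\epsilon$ and $\lambda$, which gives the remaining claims. ∎

### E.4 Proof of Theorem 3

Let $B$ be an $n\times n$ matrix, factored as in Fact 3. By Cauchy–Schwarz,
$$\|B\|_1\le\|B'\|_{\mathrm{Fr}}\le2\sqrt{\operatorname{rank}B}\,\|B\|_\vee.\tag{12}$$
It thus suffices to find a low-rank matrix close to $\widehat P$ in $\|\cdot\|_\vee$.

For a positive probability vector $\alpha$ on $[2n]$, write
$$\bar B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad B^\alpha=\operatorname{diag}(\alpha)^{-1/2}\bar B\operatorname{diag}(\alpha)^{-1/2}.$$
The positive eigenvalues of $B^\alpha$ are the nonzero singular values of its upper right block, and $\|B\|_\vee\le\|B^\alpha\|$.

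**Algorithm.** Let $\theta=1/(4n)$. For $t=1/N,2/N,4/N,\dots$, start from the uniform $\alpha$ and repeat the following two steps. Move on to the next $t$ if more than $4n\ln(2n)$ updates occur.

1. If $\widehat P^\alpha$ has fewer than $2r$ eigenvalues above $t$, keep only the singular values above $t$ in its upper right block. Undo the scaling and return the result as $Q$.
2. Otherwise, let $q$ be the diagonal of the orthogonal projection onto the top $2r$ eigenvectors, divided by $2r$. Update
$$\alpha\leftarrow\frac{\alpha+\theta\bar q}{1+\theta},\qquad\text{where }\bar q=\frac q2+\frac{\mathbf 1}{4n}.$$

Throughout, $\alpha$ is a probability vector with entries at least $\theta$. On termination, $\operatorname{rank}Q<2r$ and $\|Q-\widehat P\|_\vee\le t$.

**Termination.** Fix $L$ of rank at most $r$, and set $E=\widehat P-L$ and $\eta=\|E\|_\vee$. Suppose that $t\ge64\eta$. Concatenate and halve the two weight vectors which Fact 3 provides for $E$. This gives a probability vector $\alpha^*$ with
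$$z^\top\bar Ez\le4\eta\sum_x\alpha^*_xz_x^2\le\frac t{16}\sum_x\alpha^*_xz_x^2\qquad\text{for all }z.$$

Consider an update. The matrix $L^\alpha$ has at most $r$ positive eigenvalues. Hence the span of the $2r$ chosen eigenvectors contains an $r$-dimensional subspace on which $y^\top L^\alpha y\le0$. Every unit vector $y$ in this subspace satisfies
$$t<y^\top E^\alpha y\le\frac t{16}\sum_x\frac{\alpha^*_x}{\alpha_x}y_x^2.$$
Summing over an orthonormal basis gives $16r\le2r\sum_x\alpha^*_xq_x/\alpha_x$, and so $\sum_x\alpha^*_x\bar q_x/\alpha_x\ge4$.

We have $\theta\bar q_x/\alpha_x\le1$, and $\ln(1+u)\ge u/2$ on $[0,1]$. Therefore the update decreases $\mathrm{KL}(\alpha^*\|\alpha)$ by
$$\sum_x\alpha^*_x\ln\Big(1+\frac{\theta\bar q_x}{\alpha_x}\Big)-\ln(1+\theta)\ge2\theta-\theta=\theta.$$
This divergence starts at no more than $\ln(2n)$, so at most $4n\ln(2n)$ updates occur.

The algorithm thus stops with $t\le\max(1/N,128\eta)$. Taking $L=0$ shows that it tries $O(\log N)$ values of $t$. By (12),
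$$\|Q-L\|_1\le2\sqrt{3r}\,(t+\eta)\le C\sqrt r\,(\eta+1/N).$$
Since $\eta\le\|\widehat P-P\|_\vee+\|P-L\|_1$, the theorem follows from (9). ∎

## F Classic Results Used in the Proofs

**Fact 1 (Matrix Bernstein Inequality; Tropp 2012).** Let $S_1,\dots,S_M$ be independent $n_1\times n_2$ random matrices with $\|S_t\|\le b$. Suppose that $\sum_t\mathbb ES_tS_t^\top$ and $\sum_t\mathbb ES_t^\top S_t$ both have norm at most $\sigma^2$. Then, with probability at least $1-(n_1+n_2)e^{-u}$,
$$\Big\|\sum_t(S_t-\mathbb ES_t)\Big\|\le\sqrt{2\sigma^2u}+\tfrac43bu.$$

**Fact 2 (Alon and Naor 2006).** There is a deterministic polynomial-time algorithm which, given a matrix $B$, finds sign vectors $g,h$ with $g^\top Bh\ge c_0\|B\|_\vee$. Here $c_0>0$ is an absolute constant.

**Fact 3 (Grothendieck Factorization; see Pisier 2012).** Every real matrix can be written as $B=\operatorname{diag}(p)^{1/2}B'\operatorname{diag}(q)^{1/2}$, where $p,q$ are probability vectors and $\|B'\|\le2\|B\|_\vee$. Setting the rows and columns of $B'$ with zero weight to zero ensures that $\operatorname{rank}B'=\operatorname{rank}B$.

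**Fact 4 (Bochnak, Coste and Roy 1998, Chapter 2).** A finite-valued function defined as the supremum of a semialgebraic function over a semialgebraic family of sets is semialgebraic. If $e:(0,1)\to(0,\infty)$ is semialgebraic, there is a constant $A$ such that $e(\delta)\ge\delta^A$ for all small enough $\delta$.
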